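\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sh}{Sh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}

\title{Hearing the Shape of a Molecule:\\ Complete Two-Center Spectra at Bounded Angular Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

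\begin{abstract}
The eigenvalues of a matrix built from pairs of atoms form an invariant and continuous molecular descriptor. Coulomb matrices, overlap matrices and Hodge Laplacians are all used in this way, but no such spectrum was known to determine the molecule. We study this question for rotation-equivariant two-center (tight-binding) operators. With $s$-orbitals alone the answer is negative: two non-isometric clusters of seven identical atoms are isospectral for every radial kernel. Our main theorem is that a bounded angular momentum gives a positive answer. There is an absolute constant $L_0$, for which we obtain $365$, such that the spectra of two-center operators on orbitals with $\ell\le L_0$ determine every finite configuration in $\R^3$ up to proper rigid motion and relabeling. There is no restriction on the number of atoms, their symmetry or their separation, and handedness is recovered. Operators with a bounded cutoff also hear global shape. They determine every connected configuration once the angular cutoff is at least the valence, and the angular cutoff cannot be taken below half the valence. For each number of atoms, a single operator with polynomially many radial functions suffices. The proof reads the entries of an intertwining operator as truncated measures on $\SO(3)$ and extracts a rigid motion from them, one length scale at a time.
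\end{abstract}

\section{Introduction}
Among the requirements on an atomistic representation \citep{langer}, uniqueness is the one a spectrum is least likely to meet. Diagonalization removes the ordering of the atoms and the choice of frame. It also removes every other unitary change of basis, including those that mix different atoms. For planar domains this loses information, and the question of \citet{kac} has a negative answer \citep{sunada,gww}. We ask whether it loses information for molecules. Throughout, a \emph{configuration} is a nonempty finite set $X\subset\R^3$ in which each atom $x$ has a type $Z_x$. A \emph{motion} is an element $g\in\SE(3)$, with rotation part $R_g$. Two configurations are \emph{congruent} if a motion carries one onto the other and preserves types. For labeled configurations of $N$ atoms this is equivalence under $\SE(3)\times S_N$.

Our starting point is the work of \citet{khorana}. They pair a local geometric map $\Phi$ with a topological map $\Psi$, which contains the spectrum of a Hodge Laplacian on the cutoff complex. Their spectral block is reflection-invariant and serves to describe global topology. Uniqueness is proved only for a separate, non-constructive descriptor $\Phi^\star$, and full completeness at bounded cutoff is left open. We show that a spectral block can supply uniqueness by itself, chirality included, once each atom carries orbitals of nonzero angular momentum.

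\paragraph{What the representation is.} Each atom carries orbitals of angular momentum $\ell\le L$, with $m$ radial functions for each $\ell$. The matrix block between two atoms depends only on their types and their displacement, and it rotates with the displacement. This is the two-center form of \citet{slater}, except that we do not impose mirror symmetry on the couplings. The representation is the list of eigenvalues of this matrix. No entry involves a third atom, a centroid or a local frame.

\paragraph{Compliance with the representation criteria.} Invariance and continuity hold by construction. Table~\ref{tab:summary} lists what we prove about uniqueness.

\begin{table}[t]
\centering
\caption{Uniqueness of two-center spectra with angular cutoff $L$. Every row allows any number of radial functions, and the positive results hold for any number of atoms.}
\label{tab:summary}
\begin{tabular}{lllll}
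\toprule
range & configurations & angular cutoff & unique & established by\\
\midrule
any & all & $L=0$ & no & Proposition~\ref{prop:scalar}\\
unbounded & all & $L=365$ & yes & Theorem~\ref{thm:main}\\
bounded & connected, valence $\le n$ & $L\ge n$ & yes & Theorem~\ref{thm:cutoff}\\
bounded & connected, valence $\le n$ ($n\ge3$) & $L<n/2$ & no & Proposition~\ref{prop:hinge}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Spectral descriptors.} \citet{rupp} used the eigenvalues of the Coulomb matrix, and \citet{moussa} observed that $N$ eigenvalues cannot fix $3N-6$ coordinates. \citet{schrier} tested numerically how well they distinguish isomers. \citet{sadeghi} removed the dimension obstruction by using overlap and Hamiltonian matrices with several orbitals per atom, and gave numerical evidence of uniqueness. \citet{pozdnyakov} noted that spectra contain correlations of high body order and should therefore escape their degenerate pairs. Laplacian spectra remain in use as fingerprints \citep{toney}. We know of no earlier theorem that a class of two-center spectra separates all configurations.

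\paragraph{Correlations and equivariant networks.} Atom-centered density correlations are incomplete for every finite choice of body order and angular cutoff \citep{domina}. For Tensor Field Networks and MACE, \citet{hordan} prove completeness with an angular cutoff of order $N^2$. Their bounded-cutoff theorem for MACE needs an angular cutoff quadratic in the neighborhood size, and it excludes configurations that contain two congruent ordered quadruples of atoms. Other complete constructions apply nonlinear functions to features of individual atoms or tuples \citep{dellerose,nigam,dym}. These arguments do not carry over to spectra, which record only sums over all closed walks and give no direct access to the environment of a chosen atom.

\subsection{Contributions}
\begin{itemize}
\item We prove that two-center spectra determine every configuration, with an angular cutoff independent of the number of atoms (Theorem~\ref{thm:main}). Scalar kernels fail already for seven atoms, however many of them are used (Proposition~\ref{prop:scalar}).
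\item We prove that operators of bounded range determine every connected configuration, and we find the required angular cutoff up to a factor of two (Theorem~\ref{thm:cutoff}, Proposition~\ref{prop:hinge}). Repeated units, rings and long straight segments are allowed.
\item We obtain, for each $N$, one operator of polynomial size whose sorted spectrum is a complete Lipschitz invariant (Corollary~\ref{cor:single}). The uniqueness theorems also hold for Hodge Laplacians with matrix-valued weights (Remark~\ref{rem:hodge}).
\end{itemize}

Section~\ref{sec:core} states the results and deduces the two uniqueness theorems from two structural propositions. The remaining proofs are in Appendix~\ref{sec:app}.

\section{Core methods and representation}\label{sec:core}

\subsection{Two-center operators}\label{sec:operators}
Let $D^\ell$ be the irreducible unitary representation of $\SO(3)$ on $\C^{2\ell+1}$, and let $D=\bigoplus_{\ell\le L}D^\ell$ act on $V_L=\C^{(L+1)^2}$. It acts on $V_L\otimes\C^m$ through the first factor.

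\begin{definition}[Kernels and operators]\label{def:kernel}
A \emph{kernel} of degree $L$ and range $r_c\in(0,\infty]$, with $m$ radial functions, assigns to each $v\in\R^3$ and each pair of types an endomorphism $K_{ZZ'}(v)$ of $V_L\otimes\C^m$. It vanishes for $|v|\ge r_c$ and satisfies
\[
K_{ZZ'}(Rv)=D(R)\,K_{ZZ'}(v)\,D(R)^{-1}\qquad(R\in\SO(3)).
\]
It is \emph{Hermitian} if $K_{Z'Z}(-v)=K_{ZZ'}(v)^*$. The \emph{two-center operator} $H_K(X)$ is the block matrix with entries $H_K(X)_{xx'}=K_{Z_xZ_{x'}}(x-x')$ for $x,x'\in X$. Configurations $X$ and $Y$ are \emph{$(L,r_c)$-isospectral} if $H_K(X)$ and $H_K(Y)$ have the same eigenvalues, with multiplicity, for every $m$ and every Hermitian kernel of degree $L$ and range $r_c$.
\end{definition}

Only finitely many distances occur in $X$ and $Y$, so restricting to smooth kernels would not change this notion.

\paragraph{Invariance and parity.} For a motion $g$, let $U_g$ be the unitary whose $(gx,x)$ block is $D(R_g)$ for each $x\in X$. Then $U_gH_K(X)=H_K(gX)U_g$, so congruent configurations are isospectral. Let $P$ act as $(-1)^\ell$ on the $\ell$-th summand of $V_L$. The involution $K(v)\mapsto PK(-v)P$ splits a kernel as $K^{\mathrm e}+K^{\mathrm o}$, where $K^{\mathrm e}$ is an ordinary Slater--Koster kernel. Passing to the mirror image of $X$ has the same effect on the spectrum as changing the sign of $K^{\mathrm o}$. The odd part is therefore necessary for separating enantiomers.

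\subsection{Uniqueness}\label{sec:unique}
A single scalar kernel has too few eigenvalues to be injective. Using more kernels removes this obstruction, but another one remains.

\begin{proposition}[Scalar spectra are incomplete]\label{prop:scalar}
Let $T=\{(1,1,1),(1,-1,-1),(-1,1,-1),(-1,-1,1)\}$ and
\[
X_\pm=T\cup\{(1,0,0),\ (0,2,0),\ (0,0,\pm5)\},
\]
with all atoms of one type. Then $X_+$ and $X_-$ are $(0,\infty)$-isospectral, and no isometry, proper or improper, carries one onto the other.
\end{proposition}

In particular the matrices $\big(f(|x-x'|)\big)$ of these two clusters are isospectral for every function $f$. The mechanism is related to the switching of \citet{godsil}. \citet{domina} also reflect an axial atom against a symmetric core, to obtain degeneracies of finite body order.

\begin{theorem}[Bounded angular momentum determines every configuration]\label{thm:main}
Two configurations are $(365,\infty)$-isospectral if and only if they are congruent.
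\end{theorem}

For a finite range $r_c$, the \emph{cutoff graph} joins atoms at distance less than $r_c$. The \emph{valence} of a configuration is the largest number of atoms lying at one and the same distance $d\in(0,r_c)$ from an atom. It is at most the maximum degree of the cutoff graph, and at most $1$ for a generic configuration.

\begin{theorem}[Uniqueness at bounded cutoff]\label{thm:cutoff}
Let $L\ge1$, and let $X$ and $Y$ have connected cutoff graphs and valence at most $L$. If they are $(L,r_c)$-isospectral, then they are congruent.
\end{theorem}

Thus, when the cutoff graph is the bond graph and no atom has more than four bonds, couplings along bonds with $\ell\le4$ determine every torsion angle and every stereocenter. No pooling of cutoff environments has this property. For example, moving a single substituted atom along the interior of a long straight chain does not change the multiset of environments.

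\begin{proposition}[The valence bound is sharp up to a factor of two]\label{prop:hinge}
Let $n\ge3$, $L<n/2$ and $r_c<\infty$. There is a continuous family of pairwise non-isometric, $(L,r_c)$-isospectral configurations with connected cutoff graphs and valence $n$.
\end{proposition}

The example is a pair of coaxial rings, as used for other descriptors by \citet{domina} and \citet{hordan}. It shows that the absolute constant in Theorem~\ref{thm:main} depends on having couplings at all distances.

\begin{corollary}[One operator suffices]\label{cor:single}
Fix $N\ge2$, $L$, $r_c$ and a finite set of types. There is one Hermitian kernel $K$ of degree $L$ and range $r_c$, with $O_L(N^2\log N)$ radial functions, such that two $N$-atom configurations with the same $H_K$-spectrum are $(L,r_c)$-isospectral. The sorted spectrum of $H_K$ is Lipschitz in the coordinates, and its power sums are $C^1$. It is a complete invariant on all $N$-atom configurations if $(L,r_c)=(365,\infty)$, and on those covered by Theorem~\ref{thm:cutoff} if $r_c<\infty$.
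\end{corollary}

The kernel is assembled from $6N+1$ random elements of an explicit finite-dimensional space, and almost every choice works.

\subsection{Intertwiners and rigid motions}\label{sec:inter}
An \emph{intertwiner} from $X$ to $Y$ is a linear map $U\colon\C^X\otimes V_L\to\C^Y\otimes V_L$ with $UH_K(X)=H_K(Y)U$ for every kernel of degree $L$ and range $r_c$ with $m=1$. Its adjoint is an intertwiner from $Y$ to $X$. The following reduction is a version of the trace criterion of \citet{specht}.

\begin{lemma}[From spectra to intertwiners]\label{lem:specht}
There is $m_N=O_L(N\log 2N)$ with the following property. If two $N$-atom configurations have the same spectrum for all Hermitian kernels of degree $L$ and range $r_c$ with $m_N$ radial functions, then they admit an invertible intertwiner.
\end{lemma}

An intertwiner can mix many atoms with arbitrary complex coefficients. To find a motion in it, we regard its blocks as moments of measures on the rotation group.

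\paragraph{Entries as functionals.} Let $\cP_L$ be the span of the matrix coefficients of $D^0,\dots,D^L$. Equivalently, $\cP_L$ consists of the complex polynomials of degree at most $L$ in the entries of a rotation, or of the forms of degree $2L$ in its unit quaternion. We write $\delta_R$ for evaluation at $R$.

Kernels supported at $v=0$ show that a block $U_{yx}$ of an intertwiner vanishes unless $Z_y=Z_x$, and that it preserves each summand of $V_L$. The matrix coefficients are linearly independent, so there is a unique linear functional $\mu_{yx}$ on $\cP_L$ with $U_{yx}=\mu_{yx}(D)$ entrywise. We put $\mu_{yx}=0$ for $y\notin Y$. For $U=U_g$ we have $\mu_{gx,x}=\delta_{R_g}$.

Fix a unit vector $e$. Let $\cT_L$ be the space of functions of $(\alpha,\beta)\in\SO(3)^2$ that lie in $\cP_L\otimes\cP_L$ and are invariant under $(\alpha,\beta)\mapsto(\alpha\rho,\beta\rho)$ for all rotations $\rho$ about $e$. Such a \emph{test function} $\varphi$ is a function of the triple
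\[
(v,w,R)=(\alpha e,\ \beta e,\ \alpha\beta^{-1}),\qquad Rw=v.
\]
Its restrictions $\varphi^{w}(R)=\varphi(Rw,w,R)$ and $\varphi_{v}(R)=\varphi(v,R^{-1}v,R)$ lie in $\cP_L$. If $r\in\cP_s$ and $p,q$ are polynomials of degree at most $L-s$, then $p(v)q(w)r(R)$ is a test function.

\begin{lemma}[Shell identity]\label{lem:shell}
Let $U$ be an intertwiner. For all $x\in X$, $y\in Y$, $0<d<r_c$ and $\varphi\in\cT_L$,
\begin{equation}\label{eq:shell}
\sum_{x'\in X:\ |x'-x|=d}\mu_{yx'}\big(\varphi^{(x'-x)/d}\big)
=\sum_{y'\in Y:\ |y-y'|=d}\mu_{y'x}\big(\varphi_{(y-y')/d}\big).
\end{equation}
\end{lemma}

For nonzero vectors with $|a|=|b|$, put $\Lambda(a,b)=\{R\in\SO(3):Ra=b\}$. In quaternion coordinates this is a projective line in $\SO(3)=\R P^3$, and we call it a \emph{line}. The next lemma isolates one term of \eqref{eq:shell} when there are few terms.

\begin{lemma}[Isolating a direction]\label{lem:isolate}
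Let $w_0,\dots,w_s$ be distinct unit vectors with $s\le2L$, and let $f\in\cP_L$. There is $\varphi\in\cT_L$ such that $\varphi^{w_0}=f$, $\varphi^{w_i}=0$ for $i\ge1$, and $\varphi_v=0$ whenever $f$ vanishes on $\Lambda(w_0,v)$. The same holds with the roles of $v$ and $w$ exchanged.
\end{lemma}

\begin{definition}[Rigid intertwiners]\label{def:rigid}
Let $\cD\subseteq(0,r_c)$. The \emph{$\cD$-clusters} of a configuration are the components of the graph that joins atoms whose distance lies in $\cD$. An intertwiner is \emph{$\cD$-rigid} if for each $\cD$-cluster $C$ of $X$ there is a finitely supported function $c_C\colon\SE(3)\to\C$ such that
\begin{equation}\label{eq:rigid}
\mu_{yx}=\sum_{g:\ gx=y}c_C(g)\,\delta_{R_g}\qquad(x\in C,\ y\in Y),
\end{equation}
and every $g$ in the support of $c_C$ maps $C$ onto a $\cD$-cluster of $Y$, preserving types.
\end{definition}

\begin{proposition}[Small shells force rigidity]\label{prop:few}
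Let $L\ge1$. Suppose that for all $x\in X$, $y\in Y$ and $d\in\cD$, each side of \eqref{eq:shell} involves at most $L$ nonzero functionals. Then $U$ is $\cD$-rigid.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
The spectra have the same length, so $|X|=|Y|$, and Lemma~\ref{lem:specht} gives an invertible intertwiner. Apply Proposition~\ref{prop:few} with $\cD=(0,r_c)$. The only clusters are $X$ and $Y$, and $c_X\ne0$.
\end{proof}

In a general configuration, arbitrarily many atoms can be equidistant from one atom. A bounded number of moments cannot then separate the terms of \eqref{eq:shell}. The main point is that the \emph{nonzero} entries in a row of $U$ are far more constrained than the configuration is.

The \emph{support graph} of $U$ is the bipartite graph on the disjoint union of $X$ and $Y$ with an edge wherever $\mu_{yx}\ne0$. A configuration is \emph{homogeneous} if its group of motions is transitive on its atoms. A homogeneous configuration with at least three atoms lies on a sphere and is not collinear, so this group is finite. We call it \emph{ring-like} if the group has order greater than $60$. The classification of finite rotation groups gives three facts.
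\begin{itemize}
\item[(F1)] A homogeneous configuration that is not ring-like has at most $60$ atoms.
\item[(F2)] In a homogeneous configuration with at least three atoms, the stabilizer of an atom has order at most $5$.
\item[(F3)] The group of a ring-like configuration is cyclic or dihedral, with an \emph{axis} of order $n>30$. The configuration consists of one or two regular $n$-gons about the axis. A sphere centered off the axis meets each orbit of the group in at most four points.
\end{itemize}

\begin{proposition}[Connected intertwiners are homogeneous]\label{prop:connected}
Let $(L,r_c)=(365,\infty)$. If the support graph of an intertwiner $U$ is connected, then $U$ is $(0,\infty)$-rigid and both $X$ and $Y$ are homogeneous.
\end{proposition}

The proof merges clusters in order of increasing distance. The use of closest pairs and kissing numbers to keep degrees bounded is borrowed from congruence testing; see \citet{kimrote} and the references there.

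\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ and $Y$ be $(365,\infty)$-isospectral. Then $|X|=|Y|$, and Lemma~\ref{lem:specht} gives an invertible intertwiner $U$.

\emph{Step 1 (blocks).} Let $(X_i,Y_i)$ be the components of the support graph. Each has at least one edge, since $U$ is invertible. The restriction of $U$ to a component is an intertwiner from $X_i$ to $Y_i$, so Proposition~\ref{prop:connected} applies to it. If no $X_i$ is ring-like, then by (F1) each row and column of $U$ has at most $60$ nonzero blocks. Proposition~\ref{prop:few} with $\cD=(0,\infty)$ then gives a congruence. We may therefore assume that $X_1$ is ring-like. Let $c=c_{X_1}$, a nonzero function on the motions that carry $X_1$ onto $Y_1$.

\emph{Step 2 (the ring-like block controls every column).} We claim that
\begin{equation}\label{eq:global}
\mu_{zx}=\sum_{g:\ gx=z}c(g)\,\delta_{R_g}\qquad(x\in X,\ z\in\R^3).
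\end{equation}
For $x\in X_1$ this is \eqref{eq:rigid}. Let $x\in X_j$ with $j\ne1$. Choose $y\in Y_1$, taking it off the axis of $Y_j$ if $Y_j$ is ring-like. This is possible because $Y_1$ is not collinear. For $z=y$ both sides of \eqref{eq:global} vanish. For $z\ne y$ put $d=|y-z|$. The shell identity reads
\[
\sum_{g:\ |y-gx|=d}c(g)\,\varphi_{(y-gx)/d}(R_g)=\sum_{y'\in Y_j:\ |y-y'|=d}\mu_{y'x}\big(\varphi_{(y-y')/d}\big).
\]
The points $gx$ lie in one orbit of the group of $Y_1$, and $y$ is off the axis of that group. By (F3), at most four directions occur on the left. By (F1) and (F3), at most $60$ occur on the right. By Lemma~\ref{lem:isolate} we can prescribe $\varphi_{(y-z)/d}$ arbitrarily and make $\varphi_v$ vanish for the other directions. This proves \eqref{eq:global}.

\emph{Step 3 (atoms off the axis).} Let $c(g)\neq0$, and let $x\in X$ lie off the axis of $X_1$. For $z=gx$ the sum in \eqref{eq:global} has at most two terms, and their rotation parts are distinct. Hence $\mu_{gx,x}\ne0$, so $gx$ is an atom of $Y$ of the same type as $x$. If $X$ has no atom on the axis, then $g$ is a congruence, because $|X|=|Y|$.

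\emph{Step 4 (atoms on the axis).} Let $u$ and $u'$ be unit vectors along the axes of $X_1$ and $Y_1$. The motions from $X_1$ to $Y_1$ fall into two classes, according to whether $R_gu=u'$ or $R_gu=-u'$. Motions in the same class agree on the axis. Let $\kappa_+$ and $\kappa_-$ be the sums of $c(g)\delta_{R_g}$ over the two classes. The lines $\Lambda(u,\pm u')$ are disjoint, so $\kappa_++\kappa_-=0$ only if both terms vanish (Lemma~\ref{lem:lines}).

Suppose that $X$ has an atom on the axis. Its column of $U$ is nonzero, so by \eqref{eq:global} one of $\kappa_\pm$ is nonzero, say $\kappa_+$. Choose $g$ in that class with $c(g)\ne0$. For every atom $x$ on the axis, $\mu_{gx,x}$ equals $\kappa_+$ or $\kappa_++\kappa_-$, and so is nonzero. Together with Step 3, this shows that $g$ maps $X$ into $Y$ and preserves types. Since $|X|=|Y|$, it is a congruence.
\end{proof}

\begin{remark}[Hodge Laplacians]\label{rem:hodge}
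Give each edge of the cutoff graph a positive semidefinite form on the orbitals of its two atoms, depending equivariantly on their types and displacement. The sum of these forms is the degree-$0$ Hodge Laplacian of a cellular sheaf \citep{hansen}. Theorems~\ref{thm:main} and~\ref{thm:cutoff} hold for the spectra of these Laplacians when $N\ge2$. Indeed, the admissible forms make up a convex cone, so the trace identities in the proof of Lemma~\ref{lem:specht} extend to its linear span. That span contains every two-center operator with $K(0)=0$. It also contains the vertex degree times the projector onto a given type and a given $\ell$. All degrees are positive, so a map that intertwines the latter operators intertwines the projectors. We again obtain an invertible intertwiner.
\end{remark}

\section{Discussion}
Passing to eigenvalues need not lose any geometric information about a molecule. Scalar kernels do lose information, and additional radial functions do not restore it. A bounded amount of angular resolution restores all of it. This contrasts with density correlations of bounded body order, where no fixed angular cutoff suffices. The difference is that the moments $\tr H^k$ reach every body order through closed walks. For the same reason, an operator of bounded range can determine a global shape that pooled local features cannot.

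Several limitations remain. The constant $365$ comes from crude packing bounds. We know no counterexample to Theorem~\ref{thm:main} with $L=1$, and whether $s$- and $p$-orbitals suffice is open. The proofs use the parity-odd couplings, so they do not show that ordinary overlap matrices determine a configuration up to reflection. The number of radial functions in Corollary~\ref{cor:single} grows with $N$, and we do not know whether it must. The resulting descriptor has polynomial size but is not proposed as a practical one, and we give no bound on the stability of its inverse. Periodic systems are not treated.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Interpolation on lines of rotations}
A functional on $\cP_L$ is \emph{carried by} a set $\Sigma\subseteq\SO(3)$ if it annihilates every $f$ that vanishes on $\Sigma$. Since $\cP_L$ is finite-dimensional, this is the same as being a linear combination of evaluations at points of $\Sigma$.

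\begin{lemma}\label{lem:lines}
\begin{enumerate}
\item[(i)] Let $\Lambda,\Lambda_1,\dots,\Lambda_s$ be distinct lines with $s\le2L$, such that no two of the $\Lambda_i$ meet $\Lambda$ at the same point. If $f\in\cP_L$ vanishes on $\Lambda\cap\bigcup_i\Lambda_i$, then some $f'\in\cP_L$ agrees with $f$ on $\Lambda$ and vanishes on every $\Lambda_i$.
\item[(ii)] A functional carried by a union of at most $2L+1$ disjoint lines is uniquely a sum of \emph{components}, one carried by each line.
\item[(iii)] Evaluations at any $2L+1$ or fewer distinct rotations are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\Lambda(a,b)$ with the real plane of quaternions $q$ satisfying $qa=bq$. The restriction of $f$ to the plane of $\Lambda$ is a binary form of degree $2L$. If it is zero, take $f'=0$. Otherwise it is a product of $2L$ complex linear factors. Assign a different factor to each $\Lambda_i$, in such a way that a line meeting $\Lambda$ receives a factor vanishing at the point of intersection. Each assigned factor extends to a linear form on $\R^4$ that vanishes on the plane of its line. Extend the remaining factors arbitrarily, and let $f'$ be the product. This proves (i).

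In (ii), existence follows by grouping evaluations, and uniqueness follows from (i). For (iii), a product of $2L$ linear forms can be made to vanish at all but any one of the points.
\end{proof}

\subsection{Proofs for Section~\ref{sec:inter}}

\begin{proof}[Proof of Lemma~\ref{lem:specht}]
Put $n=2N(L+1)^2$ and $m_N=\lceil2n\log_2n+4n\rceil$. The identity $\tr H_K(X)^k=\tr H_K(Y)^k$ is polynomial in $K$ and holds for Hermitian kernels. Every kernel has the form $K'+iK''$ with $K',K''$ Hermitian, so the identity holds for all kernels with $m_N$ radial functions.

Let $K_1,\dots,K_k$ be kernels with one radial function, where $k\le m_N$. Take $K=\sum_iK_i\otimes e_{i,i+1}$, with matrix units indexed modulo $k$. Then $\tr H_K^k=k\tr(H_{K_1}\cdots H_{K_k})$, so all products of length at most $m_N$ have equal traces on $X$ and $Y$.

Let $\mathcal A$ be the unital algebra generated by the $n\times n$ matrices $H_K(X)\oplus H_K(Y)$ with $m=1$. The algebra generated by any set of $n\times n$ matrices is spanned by the words of length at most $2n\log_2n+4n$ \citep{shitov}. Hence the two representations of $\mathcal A$ have the same character. Since $\mathcal A$ is closed under adjoints it is semisimple, and the representations are equivalent.
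\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Let $\rho_t$ be the rotation by $t$ about $e$. Say that $p\in\cP_L$ has \emph{weight} $k$ if $p(\alpha\rho_t)=e^{ikt}p(\alpha)$. Choose orthonormal bases $\xi_{\ell k}$, $|k|\le\ell$, with $D^\ell(\rho_t)\xi_{\ell k}=e^{ikt}\xi_{\ell k}$. The functions of weight $k$ are spanned by the coordinates of the vectors $D^\ell(\alpha)\xi_{\ell k}$. Therefore $\cT_L$ is spanned by the entries of the matrices
\[
M(\alpha,\beta)=D^\ell(\alpha)\,\xi_{\ell k}\,\xi_{\ell'k}^*\,D^{\ell'}(\beta)^{-1},\qquad \ell,\ell'\le L,\quad |k|\le\min(\ell,\ell').
\]
Setting $E(\alpha e)=M(\alpha,\alpha)$ gives a well-defined equivariant function on the unit sphere, and
\[
M(\alpha,\beta)=D^\ell(R)E(w)=E(v)D^{\ell'}(R).
\]
Let $K$ be the type-independent kernel that equals $E(a/d)$ at vectors $a$ of length $d$ and vanishes elsewhere. The $(y,x)$ block of $UH_K(X)=H_K(Y)U$ is exactly \eqref{eq:shell} for the entries of $M$.
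\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Choose $\beta_0$ with $\beta_0e=w_0$, and decompose $F(\alpha)=f(\alpha\beta_0^{-1})$ into parts $F_k$ of weight $k$, $|k|\le L$. The lines $\Lambda(e,w_i)$ are disjoint. By Lemma~\ref{lem:lines}(i), some element of $\cP_L$ equals $e^{-ikt}$ at $\beta_0\rho_t$ and vanishes on $\Lambda(e,w_i)$ for $i\ge1$. These lines are invariant under right multiplication by $\rho_t$, so its part $h_k$ of weight $-k$ has the same properties.

Put $\varphi=\sum_kF_k(\alpha)h_k(\beta)\in\cT_L$. Then $\varphi^{w_0}=f$ and $\varphi^{w_i}=0$ for $i\ge1$. If $f$ vanishes on $\Lambda(w_0,v)$, then $F$ vanishes on $\Lambda(e,v)$. So does each $F_k$, and hence $\varphi_v=0$. Exchanging $\alpha$ and $\beta$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
For an atom $x$, let $B(x)$ be the set of vectors from $x$ to the atoms of its configuration whose distance from $x$ lies in $\cD$. In Steps 1--3 we fix a nonzero entry $\mu_{yx}$. For $a\in B(x)$ and $b\in B(y)$, write $a\sim b$ if $|a|=|b|$ and $\mu_{y+b,x+a}\ne0$. Define
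\[
\Sigma_a=\bigcup_{b:\ a\sim b}\Lambda(a,b),\qquad \Sigma^b=\bigcup_{a:\ a\sim b}\Lambda(a,b).
\]
We call these sets the \emph{constraints} of the entry. By hypothesis each is a union of at most $L$ disjoint lines. A rotation that lies in all constraints maps $B(x)$ onto $B(y)$.

\emph{Step 1 (each constraint carries the entry).} Consider \eqref{eq:shell} at the atoms $x+a$ and $y$, with $d=|a|$. The functional $\mu_{yx}$ appears on the left, in the direction $w_0=-a/d$. The nonzero functionals on the right are $\mu_{y+b,x+a}$ with $a\sim b$, in the directions $-b/d$. Let $f$ vanish on $\Sigma_a$, and apply Lemma~\ref{lem:isolate} to the directions of the nonzero functionals on the left. The identity becomes $\mu_{yx}(f)=0$. Thus $\Sigma_a$ carries $\mu_{yx}$. The identity at $x$ and $y+b$ shows in the same way that $\Sigma^b$ carries it. In particular, if one of $B(x)$ and $B(y)$ is empty, so is the other.

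\emph{Step 2 (straight and bent entries).} Suppose that $B(x)$ and $B(y)$ are nonempty. Call the entry \emph{straight} if each of them spans a one-dimensional space, and \emph{bent} otherwise.

For a straight entry, every constraint consists of one or both of the two disjoint lines of rotations that map the first span to the second. By Lemma~\ref{lem:lines}(ii), the components do not depend on the constraint used. A line with a nonzero component therefore lies in every constraint.

For a bent entry, suppose that $a_1,a_2\in B(x)$ are not parallel; the other case is symmetric. Let $\nu$ be the component of $\mu_{yx}$ along a line $\Lambda$ of $\Sigma_{a_1}$, and let $\Sigma$ be a constraint that does not contain $\Lambda$. Suppose that $f$ vanishes on $\Lambda\cap\Sigma$. Lemma~\ref{lem:lines}(i) gives $f'$ that agrees with $f$ on $\Lambda$ and vanishes on the other lines of $\Sigma_{a_1}$ and $\Sigma$, of which there are at most $2L-1$. Then $\nu(f)=\mu_{yx}(f')=0$. So $\nu$ is carried by $\Lambda\cap\Sigma$, a set of at most $L$ points.

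Taking $\Sigma=\Sigma_{a_2}$ expresses $\nu$ through at most $L$ evaluations with nonzero coefficients. By Lemma~\ref{lem:lines}(iii) this expression is unique, so its points lie in every constraint. Summing over $\Lambda$, we find that $\mu_{yx}$ is a combination of evaluations at rotations that lie in every constraint. No line contains more than $L$ of these rotations, since a line outside $\Sigma_{a_1}$ meets $\Sigma_{a_1}$ in at most $L$ points. The component along a line of any constraint consists of the terms on that line. In particular, $B(x)$ and $B(y)$ are congruent, and components again do not depend on the constraint used.

\emph{Step 3 (components pass along edges).} Let $a\sim b$. We show that $\mu_{yx}$ and $\mu_{y+b,x+a}$ have the same component along $\Lambda=\Lambda(a,b)$. Let $f$ vanish on the other lines of $\Sigma_a$; by Lemma~\ref{lem:lines}(i), its restriction to $\Lambda$ is unconstrained. With the test function of Step 1, the shell identity becomes
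\[
\mu_{yx}(f)=\mu_{y+b,x+a}\big(\varphi_{-b/d}\big).
\]
The function $\varphi_{-b/d}$ equals $f$ on $\Lambda$. It vanishes on $\Lambda(w,-b/d)$ for every other direction $w$ of a nonzero functional on the left. These are the other lines of the constraint $\Sigma^{-b}$ of the entry $\mu_{y+b,x+a}$. So the two components agree.

\emph{Step 4 (conclusion).} Let $C$ be a $\cD$-cluster of $X$. If $C=\{x\}$, then every $y$ with $\mu_{yx}\ne0$ is a cluster by itself. Writing each $\mu_{yx}$ as a combination of evaluations defines $c_C$.

If $C$ is collinear and has at least two atoms, all nonzero entries in its columns are straight. Group the motions by their restriction to $C$. The rotation parts in one group form a line $\Lambda$. By Steps 2 and 3, if the component of $\mu_{gx,x}$ along $\Lambda$ is nonzero for one $x\in C$, then it is the same for all $x\in C$. Writing it as a combination of evaluations on $\Lambda$ defines $c_C$ on that group.

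If $C$ is not collinear, start from a nonzero component of a straight entry and follow a path in $C$ to the first atom with two non-parallel edges. By Steps 2 and 3, the component equals a component of a bent entry. So every component in the columns of $C$ has a unique expression through at most $L$ evaluations, at rotations lying in every constraint. By Step 3, if the coefficient of $\delta_{R_g}$ in $\mu_{gx,x}$ is nonzero for one $x\in C$, then it is the same for all $x\in C$. Call it $c_C(g)$.

In each case \eqref{eq:rigid} holds. A motion $g$ in the support of $c_C$ maps $B(x)$ onto $B(gx)$ for every $x\in C$, so it maps $C$ onto a cluster. It preserves types because $\mu_{gx,x}\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:connected}]
Let $d_1<d_2<\cdots$ be the positive distances that occur in $X$ or in $Y$, and let $\cD_t=\{d_1,\dots,d_t\}$. We show by induction that $U$ is $\cD_t$-rigid. For $t=0$ this says only that every functional is a combination of evaluations.

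Assume that $U$ is $\cD_t$-rigid, and write $C(x)$ for the $\cD_t$-cluster of an atom $x$. If $\mu_{yx}\neq0$, then some motion maps $C(x)$ onto $C(y)$ and $x$ to $y$. Since the support graph is connected, the same is true for any two atoms of $X$ and $Y$. Hence all clusters are congruent and homogeneous. At the last value of $t$ this gives the homogeneity of $X$ and $Y$, so only the induction step remains.

Put $d=d_{t+1}$. Distinct clusters of one configuration are at distance at least $d$. Let $\Sh(x)$ be the set of atoms at distance $d$ from $x$ that lie in its configuration but outside $C(x)$. A sphere of radius $d$ contains at most $12$ points at mutual distances at least $d$ \citep{schutte}. So $\Sh(x)$ meets at most $12$ clusters.

If the clusters have at most two atoms, then each atom has at most $24$ neighbors at each distance in $\cD_{t+1}$, and Proposition~\ref{prop:few} completes the step. From now on the clusters have at least three atoms.

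\emph{Step 1 (the shell identity for motions).} For a cluster $C'$ of $Y$, put $c^{C'}(g)=c_{g^{-1}C'}(g)$ if $g^{-1}C'$ is a cluster of $X$, and $c^{C'}(g)=0$ otherwise. Fix $x\in X$ and $y\in Y$, and let $\gamma=c^{C(y)}-c_{C(x)}$. Substituting \eqref{eq:rigid} into \eqref{eq:shell} gives
\begin{equation}\label{eq:motions}
\sum_{g:\ |gx-y|=d}\gamma(g)\;p(gx)\,q(g^{-1}y)\,r(R_g)=0
\end{equation}
for all polynomials $p,q$ of degree at most $360$ and all $r\in\cP_5$. Here we used the test function $p(y-dv)\,q(x+dw)\,r(R)$.

\emph{Step 2 (an isolation criterion).} Let $g_0$ satisfy $|g_0x-y|=d$. Suppose that there are polynomials $p,q$ of degree at most $360$ such that
\begin{equation}\label{eq:criterion}
\begin{aligned}
&q(g_0^{-1}y)\ne0, &&q=0\ \text{ on }\Sh(x)\setminus\{g_0^{-1}y\},\\
&p(g_0x)\ne0, &&p=0\ \text{ on }\Sh(y)\setminus\{g_0x\}.
\end{aligned}
\end{equation}
We claim that $\gamma(g_0)=0$.

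If $gC(x)=C(y)$, then $\gamma(g)=0$. So a motion that contributes to \eqref{eq:motions} is of at least one of two kinds. Either $g^{-1}C(y)$ is a cluster and $g^{-1}y\in\Sh(x)$, or $gC(x)$ is a cluster and $gx\in\Sh(y)$. The factor $q$ removes the motions of the first kind, except those with $g^{-1}y=g_0^{-1}y$. The factor $p$ removes those of the second kind, except those with $gx=g_0x$. By (F2), at most five of each kind remain. A remaining motion $g\neq g_0$ agrees with $g_0$ at a point, so $R_g\ne R_{g_0}$. By Lemma~\ref{lem:lines}(iii) for $\cP_5$, we can choose $r$ to vanish at these rotations and not at $R_{g_0}$. Then \eqref{eq:motions} gives $\gamma(g_0)=0$.

Three distinct points of a sphere are not collinear. So, on a sphere, one affine function can vanish at two prescribed points and not at a third. It follows that $q$ exists whenever $|\Sh(x)|\le720$, and $p$ exists whenever $|\Sh(y)|\le720$.

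\emph{Step 3 (all shells are small).} If the clusters are not ring-like, then (F1) gives $|\Sh(x)|\le12\cdot60=720$ for every atom. Suppose that they are ring-like. Call an atom a \emph{hub} if it lies on the axis of another cluster of its configuration and has distance $d$ from an atom of that cluster. By (F3), an atom $x$ that is not a hub has $|\Sh(x)|\le48$. We show that there are no hubs.

The axis of a cluster contains at most four points at distance $d$ from its atoms, whereas a cluster has more than $30$ atoms. So not every atom is a hub. If some atom is a hub, then the connected support graph has an edge $x_0y_0$ with exactly one hub as an endpoint. Replacing $U$ by its adjoint, which is also $\cD_t$-rigid, we may assume that the hub is $x_0\in X$. Let $A$ be a cluster for which it is a hub. Choose $g_0$ with $g_0x_0=y_0$ and $c_{C(x_0)}(g_0)\ne0$.

A whole polygon of $A$ lies at distance $d$ from $x_0$. Choose a vertex $x$ of this polygon that is off the axis of $C(x_0)$. We verify \eqref{eq:criterion} for $x$, $y_0$ and $g_0$. The polynomial $p$ exists because $y_0$ is not a hub. To build $q$, we treat separately each cluster $A'$ that meets $\Sh(x)$.
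\begin{itemize}
\item If $x$ is off the axis of $A'$, then $A'\cap\Sh(x)$ has at most four points. Two affine factors vanish at those other than $x_0$, and not at $x_0$.
\item If $x$ is on the axis of $A'$, then $A'\ne C(x_0)$. The set $A'\cap\Sh(x)$ consists of one or two regular polygons, each with more than $30$ vertices and circumradius at most $d$. The plane of such a polygon does not contain $x_0$. Otherwise $x_0$, being at distance $d$ from $x$, would lie on the circumcircle, and so would be closer than $d$ to $A'$. We use the equations of these planes as factors.
\end{itemize}
The product $q$ has degree at most $24$. Step 2 now gives
\[
c_A(g_0)=c^{C(y_0)}(g_0)=c_{C(x_0)}(g_0)\ne0 .
\]
Hence $g_0A$ is a cluster of $Y$, and $y_0=g_0x_0$ is a hub for it. This is a contradiction.

\emph{Step 4 (merging clusters).} By Steps 2 and 3,
\[
c^{C(y)}(g)=c_{C(x)}(g)\qquad\text{whenever }x\in X,\ y\in Y,\ |gx-y|=d .
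\]
Let $c_C(g)\ne0$. If $A$ is a cluster of $X$ at distance $d$ from $C$, then $c_A(g)=c^{gC}(g)=c_C(g)$. If $A'$ is a cluster of $Y$ at distance $d$ from $gC$, then $c^{A'}(g)=c_C(g)\ne0$, so $g^{-1}A'$ is a cluster of $X$. Thus the functions $c_C$ agree within each $\cD_{t+1}$-cluster of $X$, and each motion in their support maps that cluster onto a $\cD_{t+1}$-cluster of $Y$. So $U$ is $\cD_{t+1}$-rigid.
\end{proof}

\subsection{Proofs for Section~\ref{sec:unique}}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
The functions $1,x_1,x_2,x_3$ form an orthogonal basis of $\C^T$. Let $U$ be the unitary that negates $x_3$, fixes the other three functions, and matches the three axial atoms of $X_+$ with those of $X_-$. All edges of $T$ have the same length, so on $T$ a radial kernel is a combination of the identity and the all-ones matrix. Both commute with $U$.

The coupling of the $i$-th axial atom to $T$ depends only on $x_i=\pm1$, so it has the form $A_i+B_ix_i$ with $m\times m$ matrices $A_i,B_i$. Passing from $X_+$ to $X_-$ negates $B_3$ and changes no other coefficient. It also leaves the distances between axial atoms unchanged. Hence $U\otimes I_m$ intertwines every operator of degree $0$.

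In $X_+$, the atom $(1,1,1)$ has atoms at squared distances $2$, $3$ and $18$. In $X_-$, the only atom with both $2$ and $3$ among its squared distances is $(1,1,1)$, and its other squared distances are $8,8,8,38$. So the two sets are not isometric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hinge}]
Rescale so that $r_c=3/2$. Let $o$ be the origin, and let $A$ and $A'$ be aligned regular $n$-gons of radius $1/10$ about the axis $\R e$, at heights $-1$ and $6/5$. Let $\rho_t$ be the rotation by $t$ about $e$, and put $X_t=A\cup\{o\}\cup\rho_tA'$ for $0\le t\le\pi/n$, with all atoms of one type. The cutoff graph is connected, the valence is $n$, and no edge joins the two polygons. The least distance exceeding $r_c$ increases strictly with $t$, so the $X_t$ are pairwise non-isometric.

Let $S=A'\cup\{o\}$, and let $W=U_{\rho_{2\pi/n}}$ act on the orbitals of $S$. It commutes with every $H_K(S)$. Since $2L<n$, the numbers $e^{2\pi ik/n}$ with $|k|\le L$ are distinct. So there is a function $h$ of modulus one on the $n$-th roots of unity with $h(D(\rho_{2\pi/n}))=D(\rho_t)^{-1}$. The unitary $U_{\rho_t}h(W)$ intertwines $H_K(S)$ with $H_K(\rho_tS)$ and is the identity on the orbitals of $o$. Extended by the identity on $A$, it intertwines $H_K(X_0)$ with $H_K(X_t)$.
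\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Put $s=L+N^2$. Let $\eta(v)=(1+|v|^2)^{-s}$ if $r_c=\infty$, and $\eta(v)=\max(0,r_c^2-|v|^2)^2$ otherwise. Let $\mathcal K$ be the finite-dimensional real space of kernels $\eta Q$, where $Q$ is a Hermitian kernel with $m_N$ radial functions whose entries are polynomials of degree at most $2s$. These kernels are bounded and $C^1$, with bounded derivatives.

On a sphere about the origin, any kernel of degree $L$ agrees with an equivariant polynomial of degree at most $2L$, because $\operatorname{End}(V_L)$ contains only angular momenta up to $2L$. Two $N$-atom configurations have at most $N^2$ distances between them, counting $0$. Lagrange interpolation in $|v|^2$ therefore shows that $\mathcal K$ reproduces every Hermitian kernel with $m_N$ radial functions at these distances.

Let $X$ and $Y$ not be $(L,r_c)$-isospectral. An invertible intertwiner would make them isospectral for every $m$, so by Lemma~\ref{lem:specht} some $K\in\mathcal K$ gives them different spectra. Since $\mathcal K$ is closed under scaling,
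\[
K\longmapsto\det\big(I+H_K(X)\big)-\det\big(I+H_K(Y)\big)
\]
is a nonzero polynomial on $\mathcal K$.

We now use the dimension count of \citet{dymgortler}. For each assignment of types, the pairs that are not isospectral form a semialgebraic set of dimension at most $6N$. For each such pair, the tuples $(K_1,\dots,K_{6N+1})\in\mathcal K^{6N+1}$ at which all these differences vanish have codimension at least $6N+1$. The condition is semialgebraic in the pair and the tuple jointly. Hence the tuples that fail for some pair lie in a semialgebraic set of positive codimension.

Fix a tuple outside this set, and choose $M$ with $\|H_{K_j}(X)\|<M$ for all $j$ and all $N$-atom configurations. Let $K$ be the direct sum of the $K_j$, with $2jM$ times the identity added to the on-site value $K_j(0)$. The spectra of the summands lie in disjoint intervals, so the spectrum of $H_K(X)$ determines each of them. The sorted eigenvalues are Lipschitz by Weyl's inequality, and the power sums $\tr H_K(X)^k$ are $C^1$ in the coordinates. The last assertion follows from Theorems~\ref{thm:main} and~\ref{thm:cutoff}.
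\end{proof}

\end{document}
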